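# A Sharp Gain Threshold for Keeping a Unicycle Robot from Outrunning Its Governor

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reference governor steers a robot by moving the goal of its feedback controller. A fully actuated robot that starts at its goal and tracks it by proportional control never exceeds the goal's speed limit. In this paper, we ask whether the same holds for a kinematic unicycle under the forward motion control used in conic feedback motion prediction. We show that it holds for all speed-limited goal motions if and only if the ratio $k$ of the angular gain to the linear gain is at least $3/2+\sqrt2$. Just below this threshold, the worst relative excess speed has exact order $\exp\big(-\pi/\sqrt{2-(k-3/2)^2}\big)$. At and above the threshold, a heart-shaped invariant set gives a motion prediction for a moving goal. It also shows that a governor whose speed is at most $\kappa_g$ times its own clearance is safe without any motion prediction, provided that $\kappa_g$ is at most half the linear gain and the robot starts at the governor. Finally, we consider teams in which no goal moves faster than the fastest robot. Their speeds stay bounded at and above the threshold, whatever the team size, and can grow exponentially at every ratio below it.

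## I. Introduction

Differential drive robots often navigate by chasing a moving goal, such as a point sliding along a path, a reference governor, or another robot. Speed limits are easiest to impose on that goal. Such a limit is most useful if the robot inherits it, together with a bound on how far the robot lags behind.

In this paper, we determine when this happens for the unicycle forward motion control of İşleyen, van de Wouw and Arslan [1]. A misaligned unicycle loses ground while it turns, and it then speeds up in proportion to the distance it has lost. To create the misalignment, however, the goal must spend some of its own speed on moving sideways. We show that these effects balance exactly at the gain ratio
$$k^*:=\tfrac32+\sqrt2\approx 2.914 .$$

### A. Motivation and Relevant Literature

Feedback motion prediction bounds the closed-loop trajectory towards a goal that is held fixed. The circular and conic predictions of [1], built for a standard controller [2], are valid for all positive gains. They are combined in [1] with a reference governor [3], which moves the goal at a rate set by the predicted clearance. Later work gives triangular predictions for other unicycle controllers [4], [5], governors that act on a path parameter [6], and safe goal regions derived from barrier functions [7]. The closest of these to our question is [5], where the gain ratio decides whether the robot spirals around a fixed goal. To our knowledge, the peak speed and lag of the controller of [1] under a moving goal have not been determined.

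Bounding the lag behind a speed-limited goal is an input-to-state stability problem [8]. Such bounds can be computed numerically as the value of a pursuit game, as in FaSTrack [9]. Our upper bounds use the classical tools of invariant sets [10] and barriers in relative coordinates [11]. What is new is an explicit barrier that is valid for all bearings at the exact critical gain, together with matching counterexamples. Recent global pursuit laws for unicycles [12], [13] address a different objective, the direction of arrival.

Speed amplification from one vehicle to the next is the subject of string stability [14]. Recent results include velocity bounds for platoons with input constraints [15] and $L_2$ lateral string stability [16]. Linearization does not reveal our threshold. Around straight motion, with unit linear gain, the longitudinal and lateral transfer functions of the controller are $1/(s+1)$ and $k/(s^2+ks+k)$. The first has peak gain one for every $k$. The second has $H_\infty$ norm one exactly when $k\ge2$, and a nonnegative impulse response exactly when $k\ge4$. The value $k^*$ comes from the second-order effect of lateral motion on speed.

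Three ideas in our proofs have known counterparts. Our examples for $k<2$ are steady circular motions of the kind studied in cyclic pursuit of unicycles [17]. Those for $2\le k<k^*$ use a conjugate-point argument from the calculus of variations. The exponentially small excess arises from the merger of two equilibria of a Riccati-type equation, a mechanism known in physics [18].

### B. Contributions and Organization of the Paper

Section II proves that a unicycle starting at its goal inherits the goal's speed limit exactly when $k\ge k^*$, and finds the order of the excess just below $k^*$. Section III applies the underlying invariant set, for $k\ge k^*$, to motion prediction and governor design. It also shows that $k^*$ is the exact threshold for bounded speeds in teams whose goals never move faster than the fastest robot. Section IV evaluates some explicit examples, and Section V concludes. All proofs are in the appendix.

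## II. Unicycle Dynamics, Control, & Speed Bounds

In this section, we write the closed-loop dynamics relative to a moving goal and give three lemmas about them. We then determine the worst-case speed and lag.

### A. Unicycle Forward Motion Control with a Moving Goal

The robot has position $x\in\mathbb R^2$ and orientation $\theta$, and obeys $\dot x=v(\cos\theta,\sin\theta)$ and $\dot\theta=\omega$. For a goal $y\in\mathbb R^2$, let $r:=\|y-x\|$ be the *lag*, and let $\phi\in[-\pi,\pi]$ be the angle from the heading to $y-x$. The forward motion control of [1] is
$$v=\kappa_v\, r\,c(\phi),\qquad \omega=\kappa_\omega\phi,\qquad c(\phi):=\max(0,\cos\phi), \tag{1}$$
with gains $\kappa_v,\kappa_\omega>0$. We write $k:=\kappa_\omega/\kappa_v$.

A *motion* is a locally Lipschitz triple $(x(t),\theta(t),y(t))$ that satisfies these equations for almost every $t$. Either sign of $\phi$ is allowed when the goal is exactly behind the robot, and $\omega$ is arbitrary when $r=0$. This includes the conventions of [1]. Our upper bounds hold for every motion on its interval of definition, and our lower bounds use explicit motions, so we need no existence or uniqueness theorem. Relations involving time derivatives are understood almost everywhere.

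Let $u_\parallel$ and $u_\perp$ be the components of $\dot y$ along $y-x$ and along its left normal. For $r>0$,
$$\dot r=u_\parallel-\kappa_v r\,c(\phi)^2,\qquad \dot\phi=\frac{u_\perp}{r}-\kappa_v h_k(\phi),\qquad h_k(\phi):=k\phi-c(\phi)\sin\phi. \tag{2}$$

### B. Motion Bounds for a Moving Goal

The lag alone is a poor measure of how fast the robot may later move, because a misaligned robot falls further behind. We therefore weight the lag by the bearing. For a continuous, piecewise $C^1$ function $\psi:[0,\pi]\to\mathbb R$, define
$$m_\psi:=e^{\psi}\sqrt{1+\psi'^2},\qquad F_k[\psi]:=c^2+h_k\psi'-m_\psi. \tag{3}$$

**Lemma 1** *(Weighted Distance to Goal).* If $F_k[\psi]\ge0$ on every closed smooth piece of $\psi$, then along every motion the function $N_\psi:=r\,e^{\psi(|\phi|)}$ satisfies
$$\dot N_\psi\le m_\psi\big(\|\dot y\|-\kappa_vN_\psi\big), \tag{4}$$
where $m_\psi$ is evaluated at $|\phi|$ and is set to $1$ when $r=0$. In particular, if $\|\dot y\|\le V$, then $\max(V,\kappa_vN_\psi)$ is nonincreasing.

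*Proof.* See Appendix I-A.

A bound without overshoot calls for $\psi\ge0$ and $\psi(0)=0$. For $\psi=\gamma\phi^2$ we find
$$F_k[\psi]=\big((2k-3)\gamma-2\gamma^2-1\big)\phi^2+O(\phi^4).$$
The bracket is nonnegative for some $\gamma>0$ exactly when $k\ge k^*$. This calculation is only local. A goal can also pass beside or behind the robot, which then stops and turns. The next lemma shows that such maneuvers do not raise the threshold.

**Lemma 2** *(Heart-Shaped Weight).* There are a continuous, increasing, piecewise $C^1$ function $\psi_*$ on $[0,\pi]$ and a constant $\eta>0$ such that
$$e^{2\psi_*(\phi)}=1+\sqrt2\,\phi^2+\tfrac17\phi^4\quad\text{for }\phi\le\tfrac\pi2,\qquad e^{\psi_*(\pi)}<7.6,$$
and $F_k[\psi_*]\ge\eta\phi^4$ on every closed smooth piece, for all $k\ge k^*$.

*Proof.* See Appendix I-B.

From now on, $N:=N_{\psi_*}$. It satisfies $v/\kappa_v\le r\le N\le7.6\,r$, and $N=r$ when the robot faces the goal. In the robot's frame, the goal positions with $N\le V/\kappa_v$ form a heart-shaped set with its notch behind the robot. For $k\ge k^*$, a goal with speed at most $V$ cannot leave this set.

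Below the threshold, the goal can drive the robot above its own speed limit repeatedly. For $2\le k<k^*$, let
$$\nu(k):=\sqrt{2-(k-3/2)^2}.$$

**Lemma 3** *(Periodic Overspeed).* For every $0<k<k^*$ there is a motion with $\|\dot y\|\le1$ and $\max_t v(t)>1$, in which $r>0$ and $\phi\in(-\frac\pi2,\frac\pi2)$ are periodic and Lipschitz. If $2\le k<k^*$, one can achieve $\max_t v(t)\ge1+c_1e^{-\pi/\nu(k)}$ with an absolute constant $c_1>0$.

*Proof.* See Appendix I-C.

### C. Worst-Case Speed and Lag

Define the worst-case speed and lag ratios
$$\Gamma_v(k):=\sup\frac{v(t)}{V},\qquad \Gamma_r(k):=\sup\frac{\kappa_v r(t)}{V},$$
where the suprema are over all $t\ge0$ and all motions with $x(0)=y(0)$ and $\|\dot y\|\le V$. By scaling space and time, they depend only on $k$. For the fully actuated robot $\dot x=\kappa_v(y-x)$, both ratios equal one.

**Proposition 1** *(Sharp Gain Threshold).* If $k\ge k^*$, then $\Gamma_v(k)=\Gamma_r(k)=1$. More generally, for such $k$, every motion with $\|\dot y\|\le V$ satisfies
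$$v(t)\le\kappa_v r(t)\le\max\big(V,\kappa_vN(0)\big)\qquad\forall t\ge0. \tag{5}$$
If $0<k<k^*$, then $\Gamma_r(k)\ge\Gamma_v(k)>1$.

*Proof.* See Appendix I-D.

The excess vanishes at the threshold faster than any power of $k^*-k$.

**Proposition 2** *(Excess Speed near the Threshold).* There are constants $c_1,c_2,\epsilon_0>0$ such that, for $k^*-\epsilon_0<k<k^*$,
$$c_1e^{-\pi/\nu(k)}\le\Gamma_v(k)-1\le\Gamma_r(k)-1\le c_2e^{-\pi/\nu(k)}. \tag{6}$$

*Proof.* See Appendix I-E.

## III. Safe Unicycle Robot Navigation

In this section, we apply the weighted distance $N$ to motion prediction, to governor design, and to teams. We use one fact from [1, Prop. 8]. The circular, bounded conic, ice-cream and truncated ice-cream motion predictions are all contained in the closed ball $B(y,r)$, which is the circular prediction itself. We call these four sets the *fixed-goal predictions*.

### A. Motion Prediction for a Moving Goal

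The fixed-goal predictions describe what happens if the governor stops. When the governor's remaining path and speed limit are known, one set covers its whole future motion.

**Proposition 3** *(Positive Inclusion of Tube Motion Prediction).* Let $k\ge k^*$ and $\|\dot y\|\le V$. Then the tube
$$\mathcal M(t):=\bigcup_{\tau\ge t}B\Big(y(\tau),\,\max\big(N(t),V/\kappa_v\big)\Big)$$
satisfies $\mathcal M(t')\subseteq\mathcal M(t)$ for all $t'\ge t$. It contains $x(t')$ and all fixed-goal predictions made at time $t'$.

*Proof.* See Appendix I-F.

For a robot that starts at the governor, the tube has radius $V/\kappa_v$ whatever the curvature of the path.

### B. A Governor without Motion Prediction

Let $\mathcal F\subset\mathbb R^2$ be a compact free space, and let $D(y):=\operatorname{dist}(y,\partial\mathcal F)$ be the governor's clearance. The governor of [1] moves with speed at most $\kappa_g\sigma$, where the safety level $\sigma$ is the distance from the chosen prediction to $\partial\mathcal F$. Replacing $\sigma$ by $D(y)$ gives a governor that needs neither a prediction nor the robot's state. It satisfies
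$$\|\dot y\|\le\kappa_gD(y). \tag{7}$$

**Proposition 4** *(Prediction-Free Safety).* Let $k\ge k^*$ and $0<\kappa_g\le\kappa_v/2$. Every motion that satisfies (7) and starts with $x(0)=y(0)$ in the interior of $\mathcal F$ obeys
$$r(t)<\frac{\kappa_g}{\kappa_v-\kappa_g}\,D(y(t))\le D(y(t))\qquad\forall t\ge0.$$
Hence the robot and all fixed-goal predictions remain in the interior of $\mathcal F$. If instead $\kappa_g>\kappa_v/2$, then for every $k>0$ there is such a motion in a disk for which the circular prediction leaves $\mathcal F$.

*Proof.* See Appendix I-G.

The factor $1/2$ is thus sharp for the circular safety certificate. We do not claim that it is sharp for actual collisions.

### C. Unicycle Teams

Consider $n$ robots with common gains, where robot $i$ applies (1) to its own goal $y_i$. We ignore collisions between robots. For a given $V\ge0$, we call a team motion *speed-consistent* if
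$$\|\dot y_i(t)\|\le\max\big(V,v_1(t),\dots,v_n(t)\big)\qquad\forall i. \tag{8}$$
A convoy satisfies (8) when $\|\dot y_1\|\le V$ and $y_{i+1}=x_i$. So does a team whose goals are fixed convex combinations of robot positions, possibly shifted by constant offsets or projected onto fixed closed convex sets.

**Proposition 5** *(Bounded Speeds versus Runaway).* If $k\ge k^*$, then $\max(V,\kappa_vN_1,\dots,\kappa_vN_n)$ is nonincreasing along every speed-consistent motion of every team, and it bounds all robot speeds. If $0<k<k^*$, there is a speed-consistent motion of a finite team, with $V=0$, in which the speed of every robot grows exponentially.

*Proof.* See Appendix I-H.

In particular, let $k\ge k^*$, and let each robot of a convoy initially face its goal from a distance of at most $V/\kappa_v$. Then no robot ever exceeds speed $V$, however long the convoy and however the first goal turns. The goals in the runaway example are prescribed signals that satisfy (8). They are not claimed to come from a fixed averaging rule.

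## IV. Numerical Examples

The values in this section are evaluations of explicit formulas, not simulations.

### A. Steady Turning

If $r>0$ and $\phi\in(0,\frac\pi2)$ are constant, the goal and the robot move on concentric circles. By (2), their speed ratio is
$$\frac{v}{\|\dot y\|}=\Big(\cos^2\phi+\frac{h_k(\phi)^2}{\cos^2\phi}\Big)^{-1/2}. \tag{9}$$
The simulations in [1] use $k=3/2$. For this ratio and $\phi=1/2$, the value of (9) exceeds $1.0477$. The robot can in turn serve as the goal of a scaled copy of the same motion. In such a convoy, the fiftieth robot moves more than ten times as fast as the governor.

### B. Gains near the Threshold

The ratio (9) never exceeds one when $k\ge2$, because then $h_k(\phi)\ge\sin\phi\cos\phi$. Tests on steady turns would therefore suggest the wrong threshold. The motions that violate the speed limit for $2\le k<k^*$ are transient, and their effect is small near $k^*$. The factor $e^{-\pi/\nu(k)}$ is about $3.5\times10^{-3}$ at $k=2.8$ and $1.5\times10^{-7}$ at $k=2.9$. An excess this small matters little for one robot, but Proposition 5 shows that a team can compound it without bound.

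## V. Conclusions

We have shown that a unicycle under forward motion control, starting at its goal, inherits the goal's speed limit exactly when $\kappa_\omega/\kappa_v\ge3/2+\sqrt2$. We have also found the order of the excess just below this ratio. At and above it, one weighted distance gives a motion prediction for moving goals, a governor that needs no prediction when $\kappa_g\le\kappa_v/2$, and a speed bound for speed-consistent teams of any size.

We have not determined the exact value of $\Gamma_v(k)$ below the threshold. It also remains open which ratios in $[2,k^*)$ keep the speed amplification of a plain convoy bounded independently of its length.

## Appendix I: Proofs

Throughout, we rescale time so that $\kappa_v=1$.

### A. Proof of Lemma 1

The function $N_\psi$ is a Lipschitz function of the goal's coordinates in the robot's frame, so it is locally Lipschitz in time. On the set of times where $r=0$, its derivative vanishes almost everywhere, and (4) holds.

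Where $r>0$, equation (2) gives $\frac{d}{dt}|\phi|=\pm u_\perp/r-h_k(|\phi|)$ for a suitable sign. Hence, with $\psi$, $c$ and $h_k$ evaluated at $|\phi|$,
$$\dot N_\psi=e^\psi(u_\parallel\pm\psi'u_\perp)-N_\psi\,(c^2+h_k\psi').$$
This also holds on the set of times where $|\phi|$ equals $0$, $\pi$ or a break point of $\psi$. There, $\frac{d}{dt}|\phi|=0$ almost everywhere, so any one-sided derivative of $\psi$ may be used. For $|\phi|=\pi$, the same conclusion reads $u_\perp/r=\omega=\pm k\pi$, which agrees with the formula for $\frac{d}{dt}|\phi|$.

The first term is at most $m_\psi\|\dot y\|$ by the Cauchy–Schwarz inequality, and $c^2+h_k\psi'\ge m_\psi$ by assumption. This proves (4). If $\|\dot y\|\le V$, then $\dot N_\psi\le0$ whenever $N_\psi\ge V$, which gives the last claim. ∎

### B. Proof of Lemma 2

Our function will have $\psi_*'\ge0$, so $F_k[\psi_*]$ is nondecreasing in $k$. It suffices to take $k=k^*$.

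*Goal in front.* For $0\le\phi\le\pi/2$, put $z=\phi^2\in[0,2.47]$ and
$$G=e^{2\psi_*}=1+\sqrt2z+\tfrac17z^2,\qquad H=\sqrt2+\tfrac27z.$$
Then $\psi_*'=\phi H/G$ and $G\,F_{k^*}[\psi_*]=A-\sqrt Q$, where
$$A=G\cos^2\phi+H\,\phi\,h_{k^*}(\phi),\qquad Q=G(G^2+zH^2).$$
The alternating Taylor bounds for $\cos2\phi$ and $\sin2\phi$ give
$$\cos^2\phi\ge1-z+\frac{z^2}3-\frac{2z^3}{45}+\frac{z^4}{315}-\frac{2z^5}{14175},$$
$$\phi\,h_{k^*}(\phi)\ge\Big(\frac12+\sqrt2\Big)z+\frac{2z^2}3-\frac{2z^3}{15}+\frac{4z^4}{315}-\frac{2z^5}{2835}.$$
Multiplying by $G$ and $H$, respectively, and adding,
$$A\ge1+\Big(1+\frac{3\sqrt2}2\Big)z+\frac{13-\sqrt2}{21}z^2+\Big(\frac1{315}+\frac{\sqrt2}5\Big)z^3+\frac{4-10\sqrt2}{315}z^4+z^5\big(0.00062+0.00005z-0.000021z^2\big).$$
The last term is nonnegative on $[0,2.47]$. Rounding the other coefficients down,
$$A\ge P:=1+\Big(1+\frac{3\sqrt2}2\Big)z+0.5517z^2+0.286z^3-0.0322z^4>0.$$
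Both $P^2$ and $Q$ begin with exactly $1+(2+3\sqrt2)z$. Their remaining coefficients, to five decimals, are:

| | $z^2$ | $z^3$ | $z^4$ | $z^5$ | $z^6$ | $z^7$ | $z^8$ |
|---|---|---|---|---|---|---|---|
| $P^2$ | 10.84604 | 4.01606 | 2.02537 | 0.11456 | 0.04627 | −0.01842 | 0.00104 |
| $Q$ | 10.06512 | 5.55081 | 1.14926 | 0.09825 | 0.00292 | 0 | 0 |

Therefore
$$A^2-Q\ge z^2\big(0.78-1.535z+0.876z^2\big)+z^5\big(0.016+0.043z-0.0185z^2\big).$$
The first bracket has minimum $0.78-1.535^2/3.504>0.1$. The second is concave and positive at $z=0$ and $z=2.47$. Hence $A^2-Q\ge z^2/10$. Since $G(A+\sqrt Q)$ is positive and bounded, $F_{k^*}[\psi_*]\ge\eta\phi^4$ on $[0,\pi/2]$ for some $\eta>0$.

*Goal behind.* On $[\pi/2,\pi]$ we have $c=0$ and $h_{k^*}=k^*\phi$. Let $\ell$ be the piecewise linear function with the node values in the table below. Define $\psi_*=-\log R$, where
$$R(\phi)=G(\pi^2/4)^{-1/2}-\int_{\pi/2}^\phi\frac{d\tau}{\ell(\tau)}.$$
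This makes $\psi_*$ continuous at $\pi/2$. Across a piece $[a,b]$, the function $R$ decreases by $(b-a)\log(\ell(b)/\ell(a))/(\ell(b)-\ell(a))$. This gives the following bounds.

| $\phi$ | $\pi/2$ | 2.4 | 2.85 | $\pi$ |
|---|---|---|---|---|
| $\ell$ | 3.94 | 5.8 | 6.25 | 5 |
| lower bound on $R$ | 0.4319 | 0.2595 | 0.1848 | 0.1327 |
| upper bound on $\sqrt{\ell^2+R^{-2}}$ | 4.570 | 6.964 | 8.268 | 9.044 |
| lower bound on $k^*\phi$ | 4.577 | 6.994 | 8.305 | 9.155 |

In particular, $R>0$, $e^{\psi_*(\pi)}<7.6$, and $\psi_*'=1/(\ell R)$ is bounded below by a positive constant. Moreover,
$$F_{k^*}[\psi_*]=\psi_*'\Big(k^*\phi-\sqrt{\ell^2+R^{-2}}\Big).$$
On each piece, $R<0.44$ and $\ell'<2.3$, so
$$(1/R)''=\frac{2-R\ell'}{\ell^2R^3}>0.$$
Thus $\sqrt{\ell^2+R^{-2}}$ is the Euclidean norm of two nonnegative convex functions, and is convex on each piece. It lies strictly below the linear function $k^*\phi$ at the nodes, and hence throughout. So $F_{k^*}[\psi_*]$ has a positive lower bound on $[\pi/2,\pi]$, and decreasing $\eta$ completes the proof. ∎

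### C. Proof of Lemma 3

Any locally Lipschitz functions $r\ge0$ and $\phi\in(-\frac\pi2,\frac\pi2)$ are realized by a motion. Indeed, integrate $\dot\theta=k\phi$ and $\dot x=r\cos\phi\,(\cos\theta,\sin\theta)$, and set $y=x+r(\cos(\theta+\phi),\sin(\theta+\phi))$. The goal speed is then given by
$$\|\dot y\|^2=(\dot r+r\cos^2\phi)^2+r^2\big(\dot\phi+h_k(\phi)\big)^2. \tag{10}$$

*Case $0<k<2$.* For constant $r$ and $\phi$, we get $\|\dot y\|^2/v^2=1-k(2-k)\phi^2+O(\phi^4)$. Choose $\phi>0$ small, and choose $r$ so that $\|\dot y\|=1$.

*Case $2\le k<k^*$.* Put $b=k-3/2$, $T=\pi/\nu+1$ and $\mu=\pi/T<\nu$. For a small $a>0$ and $0\le t\le T$, let
$$\phi(t)=\frac a\nu e^{-t/2}\sin\mu t,\qquad f=\phi^2-\tfrac12\big(\dot\phi+(k-1)\phi\big)^2.$$
We have $\dot\phi+(k-1)\phi=\frac a\nu e^{-t/2}(\mu\cos\mu t+b\sin\mu t)$. Using $b^2=2-\nu^2$ and $T(\nu-\mu)=\nu$,
$$\int_0^Te^tf\,dt=\frac{a^2T}{4\nu^2}(\nu^2-\mu^2)\ge\frac{a^2}4. \tag{11}$$

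Let $K>0$ satisfy $Ka^2\le1/16$, and set $r=1+\varrho$, where
$$\dot\varrho+\varrho=f-Ka^4e^{-3t/2},\qquad\varrho(0)=0.$$
All implied constants below are independent of $k$, $a$ and $K$. Since $|\sin\mu t|\le\nu t$, both $|\phi|$ and $|\dot\phi|$ are at most $a(1+t)e^{-t/2}$. Solving for $\varrho$ gives $|\varrho|+|\dot\varrho|=O(a^2(1+t)^3e^{-t})$. Hence $\phi^2$, $\dot\phi^2$, $\varrho$ and $\dot\varrho$ are all $O(a^2e^{-3t/4})$.

Since $h_k(\phi)=(k-1)\phi+O(\phi^3)$, expanding (10) gives
$$\|\dot y\|^2=1+2(\dot\varrho+\varrho-f)+O(a^4e^{-3t/2})=1-\big(2K-O(1)\big)a^4e^{-3t/2}.$$
Fix an absolute constant $K$ large enough that this is at most $1$. Then fix an absolute constant $a$ small enough that $Ka^2\le1/16$, $r>0$ and $|\phi|<\pi/2$. Since $\phi(T)=0$, (11) yields
$$v(T)-1=\varrho(T)\ge e^{-T}\Big(\frac{a^2}4-2Ka^4\Big)\ge\frac{a^2}{8e}\,e^{-\pi/\nu}.$$
After time $T$, hold the goal still. Then $\phi=0$ and $\dot r=-r$, so $(r,\phi)$ returns to its initial value $(1,0)$ in finite time. Extend $(r,\phi)$ periodically. ∎

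### D. Proof of Proposition 1

For $k\ge k^*$, Lemmas 1 and 2 together with $v\le r\le N$ give (5). If $x(0)=y(0)$, then $N(0)=0$, so $\Gamma_v\le\Gamma_r\le1$. A goal that moves straight ahead at speed $V$ gives $v=V(1-e^{-t})$, so both ratios equal one.

For $k<k^*$, let $(\bar r,\bar\phi)$ be the periodic functions of Lemma 3, and let $\bar v=\bar r\cos\bar\phi$. For $\lambda>0$, realize the pair $r=\min(\lambda t,1)\,\bar r$ and $\phi=\bar\phi$ as in Appendix I-C. This motion starts with $x(0)=y(0)$. By (10) and the triangle inequality, $\|\dot y\|\le1+\lambda\max\bar r$. Also, $v=\bar v$ for $t\ge1/\lambda$. Letting $\lambda\to0$ gives
$$\Gamma_r(k)\ge\Gamma_v(k)\ge\max\bar v>1. \tag{12}$$
∎

### E. Proof of Proposition 2

The lower bound follows from (12) and Lemma 3. For the upper bound, we perturb $\psi_*$ into a weight that is valid for $k=k^*-\epsilon$ and is only slightly negative. Note that $\nu^2=2\sqrt2\,\epsilon-\epsilon^2$. All implied constants below are absolute.

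*A perturbation formula.* Write $z=\phi^2$ and $\psi=\psi_*+\chi(z)$, and let $q=2\,d\chi/dz$, so that $\psi'=\psi_*'+q\phi$. Suppose that $z,|\chi|,|q|,\epsilon\le1$. We use
$$\psi_*=O(z),\qquad \psi_*'=\sqrt2\,\phi+O(\phi^3),\qquad h_{k^*}=(\tfrac12+\sqrt2)\phi+O(\phi^3).$$
Also, $m_\psi=1+\psi+\psi'^2/2+E(\psi,\psi'^2)$, where $E$ is smooth and $\nabla E(0,0)=0$. Substitution in (3) gives
$$F_k[\psi]-F_{k^*}[\psi_*]=\frac z2\big(q-(q+\epsilon)^2-\nu^2\big)-\chi+O\Big((z+|\chi|)\big(|\chi|+(|q|+\epsilon)z\big)\Big). \tag{13}$$

Fix a small absolute constant $s_0\in(0,1/4)$, and assume $0<\epsilon\le s_0$. We define a continuous $\chi$ on three ranges.

*Middle range.* Let $s(z)$ solve
$$z\frac{ds}{dz}=\frac{s^2+\nu^2}{1-2s},\qquad s(1)=s_0,$$
and let $z_0<1$ be the point where $s(z_0)=-s_0$. Then
$$\log\frac1{z_0}=\int_{-s_0}^{s_0}\frac{1-2s}{s^2+\nu^2}\,ds=\frac2\nu\arctan\frac{s_0}\nu\ge\frac\pi\nu-\frac2{s_0}. \tag{14}$$
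On $[z_0,1]$, set $\chi=\frac z2(s-\epsilon-s^2-\nu^2)$. Differentiation gives $q=s-\epsilon$, so the explicit terms on the right of (13) cancel. Since $q=O(s_0)$ and $\chi=O(s_0z)$, Lemma 2 gives $F_k[\psi]\ge(\eta-O(s_0))z^2$.

*Inner range.* On $[0,z_0]$, set $\chi=\chi(z_0)-(z_0-z)/4$, so that $q=1/2$. Then (13) and Lemma 2 give
$$F_k[\psi]\ge\frac z8+\frac{z_0-z}4-O(s_0z_0)-O(z_0^2)\ge z_0\Big(\frac18-O(s_0)-O(z_0)\Big).$$

*Outer range.* For $\phi\ge1$, keep $\chi$ equal to $\chi(1)=O(s_0)$. Directly from (3),
$$F_k[\psi]=F_{k^*}[\psi_*]-\epsilon\phi\psi_*'-(e^\chi-1)m_{\psi_*}\ge\eta-O(s_0).$$

Choose $s_0$ small, and then $\epsilon_0\le s_0$ small. By (14), $z_0$ is small for $\epsilon<\epsilon_0$, so $F_k[\psi]\ge0$ on all three ranges. Because $\psi_*\ge\min(z,1)/3$, the same choices give $\psi\ge0$ for $z\ge z_0$ and $\psi\ge-z_0$ for $z\le z_0$.

For a motion with $x(0)=y(0)$ and $\|\dot y\|\le V$, Lemma 1 now gives $r\le e^{z_0}N_\psi\le e^{z_0}V$. By (14),
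$$\Gamma_r(k)-1\le2z_0\le2e^{2/s_0}e^{-\pi/\nu}.$$
∎

### F. Proof of Proposition 3

By Lemmas 1 and 2, the radius $\max(N(t),V)$ is nonincreasing. The remaining path of the goal also shrinks with $t$, so $\mathcal M(t')\subseteq\mathcal M(t)$. Since $r\le N$, the set $\mathcal M(t')$ contains $B(y(t'),r(t'))$. This ball contains $x(t')$ and the fixed-goal predictions. ∎

### G. Proof of Proposition 4

The clearance is $1$-Lipschitz, so (7) gives $\dot D\ge-\kappa_gD$. Hence $D>0$ at all times, and $y$ stays in the interior of $\mathcal F$.

Put $\alpha=\kappa_g/(1-\kappa_g)\le1$ and $\Delta=N-\alpha D$. Write $m=m_{\psi_*}$, which is bounded and at least $1$. Using (4) and $\alpha-\kappa_g=\alpha\kappa_g$,
$$\dot\Delta\le m(\kappa_gD-N)+\alpha\kappa_gD=-m\Delta-(m-1)\alpha\kappa_gD\le-m\Delta.$$
Since $\Delta(0)<0$, Grönwall's inequality gives $\Delta(t)<0$ for all $t$. Thus $r\le N<\alpha D\le D$, and $B(y,r)$ lies in the interior of $\mathcal F$.

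For $\kappa_g>1/2$, let $\mathcal F$ be a disk. Start the robot and the governor at its center, and move the governor along the robot's heading with speed $\kappa_gD$. Then $\phi=0$, and $\rho=r/D$ satisfies $\dot\rho=\kappa_g-(1-\kappa_g)\rho$. The right side is positive for all $\rho\in[0,1]$, so $r>D$ after a finite time. ∎

### H. Proof of Proposition 5

Let $k\ge k^*$ and $M=\max(V,N_1,\dots,N_n)$. At almost every time, either $\dot M=0$, or $\dot M=\dot N_i$ for some $i$ with $N_i=M$. In the second case, (8) and $v_j\le N_j$ give $\|\dot y_i\|\le M$, so $\dot N_i\le0$ by (4). Hence $M$ is nonincreasing, and $v_j\le M$ for all $j$.

Now let $k<k^*$. Take the functions $(\bar r,\bar\phi)$ of Lemma 3, with a period $T_0>0$, and let $\bar v=\bar r\cos\bar\phi>0$. Since $\max\bar v>1$, we can choose $\lambda>0$ and an integer $n$ such that $\bar v\ge1+\lambda\max\bar r$ on a closed interval of length $T_0/n$. For $j=1,\dots,n$, realize
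$$r_j(t)=e^{\lambda t}\,\bar r(t+jT_0/n),\qquad\phi_j(t)=\bar\phi(t+jT_0/n)$$
as in Appendix I-C. By (10) and the triangle inequality, every goal has speed at most $e^{\lambda t}(1+\lambda\max\bar r)$. At every time, one of the $n$ phases lies in the chosen interval modulo $T_0$, so some robot moves at least that fast. Thus (8) holds with $V=0$. Finally, $v_j(t)\ge e^{\lambda t}\min\bar v$ for every $j$. ∎
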